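# THE SIMULATION COST OF FDR CONTROL FOR ISING MODELS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Lei and Zhang test the $p$ parameters of an Ising-type model through a simulated likelihood, using $m\asymp n\log p$ simulations for $n$ observations. We determine how far this budget can be lowered when the number of signals is fixed and $\log p=o(\sqrt n)$. For well-conditioned models with bounded features and sparse inverse information, we find the exact minimax multiple testing risk of procedures that see the model only through the data and a Markov chain. It equals the risk with the exact likelihood if and only if $m\gg n\sqrt{\log p}$. We then allow any data-independent weighted simulation of a pairwise Ising model that has nonnegative weights and negligible error at the signals. If $\log p\gg(\log n)^2$, rules that threshold the simulated statistics do no better than with as many independent draws, or with a systematic scan making as many spin flips. Finally, let $m\sim cn\log p$ and let $p$ be superpolynomial in $n$. With sufficiently many strong signals, every such simulation raises the false discovery rate of the Benjamini–Hochberg procedure from $q$ to at least $\min(1,qe^{1/c})$, up to an arbitrarily small error, and this constant is attained. The main tool is an extension of Sidelnikov's inequality to paths of spin flips.

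*AMS subject classifications:* Primary 62C20, 62J15; secondary 65C05.

*Keywords and phrases:* Ising models, Monte Carlo likelihood, false discovery rate, minimax lower bounds, spherical codes.

## 1. Introduction.

### 1.1. Backgrounds.

The likelihood of an Ising model contains a sum over all spin configurations. Markov chain Monte Carlo maximum likelihood estimation (MCMC-MLE) [10] replaces this sum by a weighted average over $m$ simulated states. In fixed dimension the added error has order $m^{-1/2}$, so it is harmless once $m/n\to\infty$.

### 1.2. The High Dimensional Background.

Miasojedow and Rejchel [17] added a Lasso penalty to the simulated likelihood. Wei, Lei and Zhang [23] used the Elastic-net, built one-step estimators from the decorrelated score of [19], and applied them to false discovery rate (FDR) control. Their inference assumes $m\asymp n\log p$, and they present the logarithm as the feature that separates their setting from earlier ones. They give no lower bound on $m$. For a single coordinate and independent simulations, the two-sample theory of Kim, Liu and Kolar [14] already works without the logarithm.

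Without simulation, Abraham, Castillo and Roquain [1] found the sharp minimax risk of multiple testing in sparse sequence models. Roquain and Verzelen [21] studied the sensitivity of the Benjamini–Hochberg (BH) procedure [3] to errors in the null distribution. Work on Monte Carlo multiple testing [9, 25] concerns the simulation of p-values, rather than of the statistics themselves. The FDR failures in [8, 26] are caused by dependence, whereas those below occur among null statistics that are conditionally pairwise independent.

### 1.3. Motivation and Contribution.

The budget of [23] might be lowered by a better testing procedure or by a better simulation. We give sharp limits for both. Throughout, as in [23], the number $s$ of signals is fixed and $\log p=o(\sqrt n)$. Let

$$\gamma=\lim \frac{n\sqrt{2\log p}}{2m},$$

and let the signals lie $b$ standard errors above $\sqrt{2\log p}$. The risk is the FDR plus the expected fraction of signals missed.

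*Better procedures.* Over the models of Section 3, the minimax risk of procedures that use only the data and the chain tends to

$$\Phi\Big(\frac{1+\kappa}{1-\kappa}\,M\gamma-b\Big).$$

Here $1-\kappa$ bounds the spectral gap from below and $M$ bounds the importance weights from above; both constants come from [23]. Thresholding the one-step statistics attains this risk (Theorem 3.1). So $n\log p$ can be replaced by any $m\gg n\sqrt{\log p}$, and by nothing smaller.

*Better simulations.* For a given Ising model, one may choose the states by antithetic, nonreversible, quasi-Monte Carlo or algebraic methods. We allow every data-independent choice with nonnegative weights and negligible error at the signals. If $\log p\gg(\log n)^2$, thresholding the simulated statistics still has risk at least $\Phi(\gamma-b)$ (Theorem 5.1). The same holds for paths on $d$ spins with at most $md/3$ flips, and the constant $3$ is sharp. A condition on $p$ is needed, because algebraic designs do better when $\log p\ll(\log n)^{4/3}$.

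*The nominal level.* At $m\sim cn\log p$, the same simulations inflate the FDR when there are sufficiently many strong signals. This applies to BH, and to the mirror procedure when its two halves share the simulation. The FDR is multiplied, up to its cap of one, by at least $\cosh\sqrt{2/c}$ when $d\gg m$, and by at least $e^{1/c}$ when $d$ is superpolynomial in $n$. For BH, Kerdock codes attain the first factor when $d\le m^2/2$, and independent draws attain the second (Section 6).

Bounds on the largest simulation error, such as Alon's [2], do not give these results. At our budgets the largest error can be far below the rejection threshold, and false discoveries arise from many moderate errors combined with sampling noise. We instead extend the moment inequalities of Welch [24] and Sidelnikov [22], and apply them to a polynomial minorant of the rejection probability. Polynomial minorants are a standard tool for energy bounds [6]. The near-optimality of random configurations has a precedent in the Gaussian core model [5].

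### 1.4. Outline.

Section 2 fixes notation and Section 3 gives the minimax risk. Section 4 states the moment inequality. Sections 5 and 6 apply it to power and to the FDR. All proofs are in the appendices.

## 2. Preliminaries.

Limits are taken as $n\to\infty$ with $p\to\infty$ and $\log p=o(\sqrt n)$. Put

$$t=\sqrt{2\log p},\qquad \lambda=\sqrt{(\log p)/n},$$

so that $t^4=o(n)$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The norm $\|\cdot\|_\infty$ is the largest absolute entry.

### 2.1. The Simulated Likelihood and the One-step Estimator.

The data $x_1,\dots,x_n$ are independent draws from $f_{\theta^*}$, where $f_\theta(x)\propto e^{\theta^T\varphi(x)}$ on a finite set and $\theta\in\mathbb R^p$. Let $S$ be the support of $\theta^*$, with $|S|=s\ge1$, and let $\bar\varphi=n^{-1}\sum_i\varphi(x_i)$. Given states $Y_i$ and weights $w_i\ge0$ that sum to one, define

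$$\mathcal L(\theta)=-\theta^T\bar\varphi+\log\sum_iw_ie^{\theta^T\varphi(Y_i)}.\tag{1}$$

MCMC-MLE takes a chain with invariant law $h$ and $w_i\propto1/h(Y_i)$. The estimators of [23] are

$$\hat\theta\in\arg\min_\theta\{\mathcal L(\theta)+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_2^2\},\qquad \hat H=\nabla^2\mathcal L(\hat\theta),$$

$$\hat v_k\in\arg\min_{v:\,(v)_k=1}\{\tfrac12v^T\hat Hv+\lambda'\|v_{-k}\|_1\},\qquad \hat I_k=(\hat H\hat v_k)_k,$$

$$\tilde\theta_k=\hat\theta_k-\hat v_k^T\nabla\mathcal L(\hat\theta)/\hat I_k,\qquad T_k=(n\hat I_k)^{1/2}\,\tilde\theta_k.\tag{2}$$

We set $T_k=0$ if it is undefined. The population versions are $H=\operatorname{Cov}_{\theta^*}\varphi$, $I_k=1/(H^{-1})_{kk}$, and $v_k$, which is $I_k$ times the $k$th column of $H^{-1}$.

### 2.2. The Multiple Testing Risk.

For a rejection set $R$, put

$$\mathrm{FDR}=E\frac{|R\setminus S|}{|R|\vee1},\qquad \mathfrak R(R)=\mathrm{FDR}+E\frac{|S\setminus R|}{s}.$$

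### 2.3. Two Tail Estimates.

A kernel has *gap at least $1-\kappa$* if its operator norm on the mean-zero functions of $L^2(h)$ is at most $\kappa<1$. Put $\beta=(1+\kappa)/(1-\kappa)$.

**Lemma 2.1** (Theorem 1.1 in [13]). *Let $Y_1,\dots,Y_m$ be a stationary chain with gap at least $1-\kappa$. Suppose $E_hu=0$, $E_hu^2\le\sigma^2$ and $|u|\le L$. For $0\le a<(1-\kappa)/(5L)$,*

$$\log Ee^{a\sum_iu(Y_i)}\le m\sigma^2\Big\{\frac{e^{aL}-1-aL}{L^2}+\frac{\kappa a^2}{1-\kappa-5La}\Big\}.$$

As $a\to0$, the right side is $\frac12\beta m\sigma^2a^2(1+O(a))$. Independent draws are the case $\kappa=0$.

**Lemma 2.2** (Cramér; Chapter VIII in [20]). *Let $Z$ be $n^{-1/2}$ times a sum of $n$ independent uniform signs. Uniformly in $z\le3t$, both $P(Z>z)$ and $P(Z\ge z)$ equal $(1+o(1))\bar\Phi(z)$.*

This range is valid because the third cumulant vanishes and $t^4=o(n)$.

## 3. Minimax Risk via One-step Estimator.

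Fix $K\ge1$, $B_0>0$, $0<c_0<1<C_0$, $0\le\kappa<1$, $M>1$ and $b\in\mathbb R$.

**Assumption 1.** $\|\varphi\|_\infty\le K$ and $\|\theta^*\|_\infty\le B_0$. The eigenvalues of $H$ lie in $[c_0,C_0]$, and each column of $H^{-1}$ has at most $s+1$ nonzero entries.

**Assumption 2.** $Y_1,\dots,Y_m$ is a stationary chain, independent of the data, with gap at least $1-\kappa$. Its invariant law satisfies $f_{\theta^*}\le Mh$.

**Assumption 3.** $\sqrt{nI_k}\,|\theta_k^*|\ge t+b$ for every $k\in S$.

The first two assumptions are the conditions for inference in [23], imposed on every coordinate. Let $\mathcal C$ be the class of all models and chains that satisfy the three.

A procedure is *simulation-based* if it is a possibly randomized function of the sequences $\varphi(x_i)$, $\varphi(Y_i)$ and $h(Y_i)$. It may use the constants above. Every procedure in [23] has this form. The view of simulation output as data about an unknown measure is due to [15].

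In this section take $\lambda_1=A_1\lambda$, $0\le\lambda_2\le\lambda_1/(8B_0)$ and $\lambda'=A_2\lambda$. Here $A_1$, and then $A_2$, are sufficiently large constants.

**Lemma 3.1** (Appendix A.2). *Suppose Assumptions 1 and 2 hold and $m\ge n$. Put $\omega=f_{\theta^*}/h$ and $u_k=v_k^T(\varphi-E_{\theta^*}\varphi)/\sqrt{I_k}$. Define*

$$Z_k=\frac1{\sqrt n}\sum_{i=1}^nu_k(x_i),\qquad W_k=\frac{\sqrt n}{m}\sum_{i=1}^m\omega(Y_i)u_k(Y_i).$$

*With probability $1-O(1/p)$, for all $k$ simultaneously, $\hat I_k=I_k+O(\lambda)$ and*

$$\sqrt{nI_k}\,(\tilde\theta_k-\theta_k^*)=Z_k-W_k+O(t^2/\sqrt n).$$

*The constants are uniform over the models and chains.*

Hence $m/n\to\infty$ suffices for the asymptotic normality of one coordinate. Multiple testing needs more.

**Theorem 3.1** (Appendices A.3 and A.4). *If $nt/(2m)\to\gamma\in[0,\infty]$, then*

$$\inf_R\sup_{\mathcal C}\mathfrak R(R)\longrightarrow\Phi(\beta M\gamma-b),$$

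*where the infimum is over simulation-based procedures. For $\gamma<\infty$ the limit is attained, with FDR tending to zero, by*

$$R=\Big\{k:|T_k|>t\sqrt{1+\beta Mn/m}+\delta\Big\},\qquad\delta=t^{-1/2}+tn^{-1/4}.\tag{3}$$

*Procedures that know the family $\{f_\theta\}$ exactly have worst-case risk at least $\Phi(-b)-o(1)$.*

## 4. Simulation Error via a Moment Inequality.

We now turn to the pairwise Ising model on $d$ spins. Thus $p=\binom d2$ and $\varphi_e(x)=x_jx_k$ for $e=\{j,k\}$.

A *scheme* is any random finite sequence $Y_1,Y_2,\ldots\in\{\pm1\}^d$ with nonnegative weights $w_i$ that sum to one, independent of the data. No Markov property or stationarity is assumed. Let $F$ be the sum of the Hamming distances between consecutive states. The *cost* of the sequence is

$$\min\{\text{number of distinct states},\ 3F/d\}.$$

In asymptotic statements, "cost at most $m$" means with probability tending to one. Write $G_{jk}=\sum_iw_iY_{ij}Y_{ik}$, which for $j\ne k$ is the simulation error in the score at $\theta=0$.

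**Theorem 4.1** (Appendix B.1). *Every weighted sequence of cost at most $m$ satisfies, for every integer $l\ge1$,*

$$\frac1{d^2}\sum_{j,k=1}^dG_{jk}^{2l}\ \ge\ \frac{(2l-1)!!}{(\sqrt m+\sqrt{6l})^{2l}}.$$

The right side is close to the $2l$th moment of $N(0,1/m)$. When states are counted, the theorem is a form of Sidelnikov's inequality [22]. The new case counts flips. There a path may visit about $md/3$ states, so $G$ can have full rank.

Our lower bounds use the model $\theta^*=\vartheta\mathbf 1_S$, where $S$ consists of $s$ disjoint edges and $0<\sqrt n\vartheta\le2t$. Its information matrix has diagonal blocks of size at most four and tends to the identity. It therefore satisfies Assumption 1 when $s\ge3$. Put

$$g_e=\sqrt n\,G_e,\qquad U_e=-\sqrt n\,\nabla_e\mathcal L(0)=\sqrt n\,\bar\varphi_e-g_e.$$

**Assumption 4.** $g_e\to0$ in probability for each $e\in S$.

**Assumption 5.** The test statistics satisfy $\max_e|T_e-U_e|=o_p(1/t)$.

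A scheme is allowed to depend on $S$, and Assumption 4 stops it from simply enlarging the statistics of the signals. Assumption 5 is trivial for the score statistics $T_e=U_e$.

Call a scheme *regular* if its weighted averages of all products of two or four distinct spins are uniformly $o_p(\lambda)$. By Lemma 2.1, a chain satisfying Assumption 2 with $m/n\to\infty$ is regular and satisfies Assumption 4.

**Lemma 4.1** (Appendix B.2). *If the scheme is regular, $\lambda_1\ge3\lambda$ and $\lambda'\gtrsim\lambda$, then the one-step statistics (2) satisfy Assumption 5. The same holds for the statistics computed from either half of the data.*

**Remark 4.1.** Sections 4–6 concern the simulated likelihood (1). They do not cover negative weights, data-dependent simulation or analytic corrections to (1), and they are not computational hardness results.

## 5. Power under Arbitrary Simulation.

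A *threshold rule* is a procedure for which $e\in R$ and $|T_{e'}|>|T_e|$ imply $e'\in R$. Its threshold may depend on anything, including $S$. Examples are BH, Bonferroni, rule (3), and the e-value procedure of [23].

**Theorem 5.1** (Appendices C.2 and C.3). *Suppose $\log p\gg(\log n)^2$, $\sqrt n\vartheta=t+b+o(1)$ and $nt/(2m)\to\gamma\in(0,\infty)$.*

*(i) For every scheme of cost at most $m$, under Assumptions 4 and 5, every threshold rule satisfies*

$$\liminf\mathfrak R\ge\Phi(\gamma-b).$$

*(ii) Equality is attained with $m$ independent uniform states. It is also attained by runs of a systematic-scan Gibbs sampler with $F\le md/3$. Both schemes are regular and satisfy Assumption 4.*

In this setting, any single-site dynamics must therefore make $F\gg nd\sqrt{\log p}$ flips to match the exact likelihood. Deterministic and random sweeps were compared in [11]. The comparison here is with every path.

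**Proposition 5.1** (Appendix C.4). *Let $m$ be a power of two, $L=\lceil\log d/\log m\rceil$ and $\sqrt n\vartheta=t+b+o(1)$. If $m\gg nL^2$, there is a deterministic regular scheme with $m$ states that satisfies Assumption 4 and admits a threshold rule with risk tending to $\Phi(-b)$.*

**Remark 5.1.** If $\log p\ll(\log n)^{4/3}$, the proposition applies with some $m\ll n\sqrt{\log p}$. Designed simulation then beats Monte Carlo. We do not determine the optimal budget between $\log p\asymp(\log n)^{4/3}$ and $\log p\asymp(\log n)^2$.

## 6. False Discovery Rate via both p-values and Mirror Statistics.

Fix $q\in(0,1)$ and define $z(x)$ by $2p\bar\Phi(z(x))=x$. BH finds the largest $r$ such that at least $r$ edges have $|T_e|\ge z(qr)$, and rejects these edges.

For the mirror procedure [7, 23], let $n$ be even. Compute statistics $T^{(1)}_e,T^{(2)}_e$ from the two halves of the data, using the same scheme. Assumption 5 is then imposed on each half, with $U_e^{(i)}=\sqrt{n/2}\,(\bar\varphi_e^{(i)}-G_e)$. Put

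$$\mathcal M_e=\operatorname{sgn}(T_e^{(1)}T_e^{(2)})\,(|T_e^{(1)}|+|T_e^{(2)}|)/\sqrt2.$$

The procedure rejects the edges with $\mathcal M_e>\tau_q$, where

$$\tau_q=\inf\big\{z>0:\#\{\mathcal M_e<-z\}\le q\,\#\{\mathcal M_e>z\}\big\}.$$

**Theorem 6.1** (Appendix D.2). *Let $\sqrt n\vartheta=2t$ and $m\sim cn\log p$, with $0<c<\infty$. Suppose that either*

*(a) $d/m\to\infty$ and $\Lambda=\cosh\sqrt{2/c}$, or*

*(b) $\log d/\log n\to\infty$ and $\Lambda=e^{1/c}$.*

*For each $\epsilon>0$ there is $s_0=s_0(\epsilon,q,c)$ with the following property. For every fixed $s\ge s_0$ and every scheme of cost at most $m$, under Assumptions 4 and 5, both procedures satisfy*

$$\liminf\mathrm{FDR}\ge\min(1,q\Lambda)-\epsilon.$$

**Theorem 6.2** (Appendix D.3). *Let $\sqrt n\vartheta=2t$, $m/(n\log p)\to c\in(0,\infty]$ and $\epsilon>0$. Under Assumption 5 and for all sufficiently large fixed $s$, BH satisfies $\limsup\mathrm{FDR}\le q\Lambda+\epsilon$ for each of the following schemes with $m$ states.*

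| Scheme | Condition | $\Lambda$ |
|---|---|---|
| Hadamard matrix | $m$ a power of $2$, $d\le m$ | $1$ |
| Kerdock code | $m$ a power of $4$, $d\le m^2/2$ | $\cosh\sqrt{2/c}$ |
| Independent uniform states | none | $e^{1/c}$ |

**Remark 6.1.** In case (b), with $m\sim n\log p$ and $q=0.1$, the limiting FDR exceeds $0.27$ for large $s$. For $c\le1/\log10$ it is arbitrarily close to one. Uncorrected BH thus needs $m\gg n\log p$ in this regime, while the corrected rule (3) needs only $m\gg n\sqrt{\log p}$.

**Remark 6.2.** The mirror theorem of [23] has further hypotheses: exchangeable nulls and, in its first version, at most $O(\sqrt{n\log p})$ nulls. We make no claim under those hypotheses, or about halves that use separate simulations.

## APPENDIX A: PROOFS FOR SECTION 3

### A.1. A Technical Lemma.

We use a version of the usual Lasso cone argument [4].

**Lemma A.1.** *Let $f$ be smooth and convex. Let $x^*$ have at most $s$ nonzero entries, with $\|\nabla f(x^*)\|_\infty\le\mu/2$. Suppose that for some $r>24s\mu/c_0$,*

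$$\Delta^T\nabla^2f(x)\Delta\ge c_0\|\Delta\|_2^2-\frac{c_0}{32s}\|\Delta\|_1^2\quad\text{for all }\Delta\text{ and all }\|x-x^*\|_1\le r.$$

*Then $f+\mu\|\cdot\|_1$ has a minimizer, and every minimizer lies within $24s\mu/c_0$ of $x^*$ in $\ell_1$.*

*Proof.* Let $J$ be the support of $x^*$. Let $\mathcal D$ be the closed convex set of $\Delta$ for which the penalized objective at $x^*+\Delta$ is at most its value at $x^*$. On $\mathcal D$,

$$0\le f(x^*+\Delta)-f(x^*)-\nabla f(x^*)^T\Delta\le\tfrac{3\mu}2\|\Delta_J\|_1-\tfrac\mu2\|\Delta_{J^c}\|_1.$$

Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$. If also $\|\Delta\|_1\le r$, the middle expression is at least $c_0\|\Delta\|_2^2/4$. This gives $\|\Delta\|_2\le6\sqrt s\mu/c_0$, and so $\|\Delta\|_1\le24s\mu/c_0<r$. Since $\mathcal D$ is convex and contains $0$, the bound holds on all of $\mathcal D$. □

### A.2. Proof of Lemma 3.1.

Apply Lemma 2.1, Chernoff's bound and a union bound. With probability $1-O(1/p)$, we have $\|\bar\varphi-E_{\theta^*}\varphi\|_\infty=O(\lambda)$ and

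$$\frac1m\sum_i\omega(Y_i)u(Y_i)=E_{\theta^*}u+O(\lambda)\quad\text{for all }u\in\{1,\varphi_j,\varphi_j\varphi_k\}.$$

We work on this event. Since $w_ie^{\theta^{*T}\varphi(Y_i)}\propto\omega(Y_i)$, the following hold entrywise:

$$\nabla\mathcal L(\theta^*)=-(\bar\varphi-E_{\theta^*}\varphi)+\frac1m\sum_i\omega(Y_i)(\varphi(Y_i)-E_{\theta^*}\varphi)+O(\lambda^2)=O(\lambda),\tag{4}$$

$$\nabla^2\mathcal L(\theta^*)=H+O(\lambda).$$

The third derivatives of $\mathcal L$ are third central moments, so they are bounded by $8K^3$. Therefore

$$\|\nabla^2\mathcal L(\theta)-H\|_\infty\le O(\lambda)+8K^3\|\theta-\theta^*\|_1.$$

Lemma A.1 applies to $\mathcal L+\lambda_2\|\cdot\|_2^2$, with $\mu=\lambda_1$ and a small constant $r$. Thus $\Delta=\hat\theta-\theta^*$ has $\|\Delta\|_1=O(\lambda)$, and $\hat H=H+O(\lambda)$ entrywise.

Assumption 1 gives $I_k\in[c_0,C_0]$ and $\|v_k\|_1=O(1)$. Since $(Hv_k)_{-k}=0$, we have $\|(\hat Hv_k)_{-k}\|_\infty=O(\lambda)$. Lemma A.1 with $\mu=\lambda'$ now gives $\|\hat v_k-v_k\|_1=O(\lambda)$. Hence $\hat I_k=I_k+O(\lambda)$.

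Finally, $\nabla\mathcal L(\hat\theta)=\nabla\mathcal L(\theta^*)+H\Delta+O(\lambda^2)=O(\lambda)$ entrywise, so

$$\hat v_k^T\nabla\mathcal L(\hat\theta)=v_k^T\nabla\mathcal L(\theta^*)+I_k\Delta_k+O(\lambda^2).$$

It follows that $\tilde\theta_k-\theta_k^*=-v_k^T\nabla\mathcal L(\theta^*)/I_k+O(\lambda^2)$. Substituting (4) completes the proof. □

### A.3. Proof of Theorem 3.1: Upper Bound.

If $\gamma=\infty$, reject nothing. Otherwise $\rho=\beta Mn/m\to0$.

The functions $u_k$ are uniformly bounded, with $E_{\theta^*}u_k^2=1$ and $E_h(\omega u_k)^2\le M$. By Lemma 2.1 and independence,

$$\log Ee^{\xi(Z_k-W_k)}\le\tfrac12(1+\rho)\xi^2+O(t^3/\sqrt n),\qquad|\xi|\le t.$$

Note that $t^2/\sqrt n=o(\delta)$ and $t\delta\to\infty$. On the event of Lemma 3.1, a null $k$ is rejected only if $|Z_k-W_k|>t\sqrt{1+\rho}+\delta/2$. Taking $\xi=\pm t/\sqrt{1+\rho}$ bounds the probability of this by

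$$\frac2p\exp\Big\{-\frac{t\delta}{2\sqrt{1+\rho}}+O(t^3/\sqrt n)\Big\}=o(1/p).$$

So the FDR tends to zero.

The threshold in (3) is $t+\beta M\gamma+o(1)$. For $k\in S$, Lemma 2.1 gives $W_k=o_p(1)$, and the Berry–Esseen theorem gives $Z_k\to N(0,1)$ in law. Both hold uniformly over $\mathcal C$. By Assumption 3, the signal $k$ is missed with probability at most $\Phi(\beta M\gamma-b)+o(1)$. □

### A.4. Proof of Theorem 3.1: Lower Bound.

We hide part of each signal in the feature map, where only the chain can detect it. The kernel is perturbed in the least favourable direction from the efficiency theory of Markov chains [12].

*Step 1: construction.* Suppose $\gamma<\infty$. Take $M'\in(1,M)$. Take $\kappa'\in(0,\kappa)$, or $\kappa'=0$ if $\kappa=0$. Put

$$\beta'=\frac{1+\kappa'}{1-\kappa'},\qquad\Gamma=\beta'M'\gamma,\qquad a=\frac{\kappa'}{1+\kappa'},\qquad\vartheta=\frac{t+b+1/t}{\sqrt n}.$$

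Choose rational $\eta\ge0$ with $\sqrt n\eta\to2\Gamma$, taking $\eta=0$ if $\gamma=0$.

For $J\subset\{1,\dots,p\}$ with $|J|\le s$, the state space contains

$$N2^{-p}\prod_{k\in J}(1-\eta y_k)$$

states with $\varphi=y$, for each $y\in\{\pm1\}^p$. It also contains one extra state with $\varphi=0$. The integer $N\ge n^2$ is chosen to make all these multiplicities integers. They sum to $N$ for every $J$.

Let $\theta^*=\vartheta\mathbf1_J$. Let $h$ give mass $1-1/M'$ to the extra state and mass $1/(M'N)$ to each other state. From a state with feature $y$, the chain refreshes with probability

$$r_J(y)=(1-\kappa')\prod_{k\in J}(1+a\eta y_k)$$

and otherwise stays where it is. A refresh is a draw from the law proportional to $hr_J$.

*Step 2: the model is in $\mathcal C$ when $|J|=s$ and $n$ is large.* The chain is reversible with respect to $h$. Its operator is multiplication by $1-r_J$ plus a positive semidefinite operator of rank one. By interlacing, all eigenvalues but the top one lie in $[0,\max(1-r_J)]\subset[0,\kappa]$.

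The extra state has probability $O(n^{-2})$ under $f_{\theta^*}$, and $f_{\theta^*}/h\le M'e^{2s\vartheta}\le M$. Outside the extra state the features are independent signs. Their means are zero outside $J$, and $\tanh u$ on $J$, where $u=\vartheta-\operatorname{artanh}\eta$.

Hence $H$ is within $O(t^2/n)$ of the identity in operator norm, and its off-diagonal entries vanish outside $J\times J$. Assumption 1 follows. Assumption 3 follows from $t^3/n=o(1/t)$.

*Step 3: the likelihood ratio.* Let $P_J$ be the joint law of all observed features and the refresh indicators. These variables determine $h(Y_i)$ in a way that does not depend on $J$. For $|J|=s$ and $k\in J$, put $J'=J\setminus\{k\}$ and $\ell=\log(dP_J/dP_{J'})$. We work under $P_J$.

With probability tending to one, the data avoid the extra state. Since $\sqrt nu=t+b-2\Gamma+o(1)$ and $nu^4\to0$, their contribution to $\ell$ is

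$$\sum_i\{u\varphi_k(x_i)-\log\cosh u\}+o(1)=\frac{t^2}2+t(b-2\Gamma+\xi_n)+o_p(t),$$

where $\xi_n\to N(0,1)$ in law.

The chain contributes nothing if $\gamma=0$, so let $\gamma>0$. Its initial state contributes $O(\eta)$. A step from feature $y$ has likelihood ratio $1+\eta\zeta+O(\eta^2)$, where

$$\zeta=\begin{cases}ay_k-(1-a)y_k'&\text{for a refresh to }y',\\ -a(1-\kappa')y_k/\kappa'&\text{for a stay.}\end{cases}$$

Stays do not occur when $\kappa'=0$. Under the refresh law of $J'$, the coordinate $y_k'$ has mean $0$ and second moment $1/M'+O(\eta)$. The conditional mean of the log ratio is therefore

$$\frac{\eta^2}2E(\zeta^2\mid y)+O(\eta^3)=\frac{\eta^2(1-\kappa')}{2(1+\kappa')^2}\Big(\kappa'y_k^2+\frac1{M'}\Big)+O(\eta^3).$$

The time average of $y_k^2$ tends to $1/M'$ by Lemma 2.1. The centred log ratios form a martingale with variance $O(m\eta^2)=O(t)$. So the chain contributes

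$$\frac{m\eta^2}{2\beta'M'}+o_p(t)=\Gamma t+o_p(t).$$

Adding the two contributions gives

$$(\ell-\log p)/t\to N(b-\Gamma,1)\quad\text{in law}.\tag{5}$$

By symmetry, the law of $\ell$ does not depend on $(J,k)$.

*Step 4: change of measure.* For any procedure,

$$P_J(k\in R,\ |R|\le t)\le P_J\big(\ell>\log(p/t^2)\big)+\frac p{t^2}\,P_{J'}(k\in R,\ |R|\le t).$$

For fixed $J'$, the last probabilities sum over $k\notin J'$ to at most $t$. By (5), the average of the left side over $(J,k)$ is therefore at most $\Phi(b-\Gamma)+o(1)$.

If $|R|>t$, the false discovery proportion is at least $1-s/t$. So in all cases the loss is at least

$$1-s/t-s^{-1}|R\cap J|\,\mathbf1\{|R|\le t\}.$$

The average risk is thus at least $\Phi(\Gamma-b)-o(1)$. Now let $M'\uparrow M$ and $\kappa'\uparrow\kappa$.

If $\gamma=\infty$, the chain is an initial segment of a longer chain with any prescribed finite $\gamma$, so the lower bound tends to one. If we take $\eta=0$, the family $\{f_\theta\}$ does not depend on $J$. This proves the last assertion of the theorem. □

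## APPENDIX B: PROOFS FOR SECTION 4

### B.1. Proof of Theorem 4.1.

The vectors $u_j=(\sqrt{w_i}Y_{ij})_i$ have unit length, and $G_{jk}=\langle u_j,u_k\rangle$. Let $C=d^{-1}\sum_ju_ju_j^T$. Then

$$C_{ii'}=\sqrt{w_iw_{i'}}\,O_{ii'},\qquad O_{ii'}=\langle Y_i,Y_{i'}\rangle/d.$$

*Step 1: a block inequality.* Suppose the indices $i$ are partitioned into at most $B$ blocks, and every block $A$ satisfies

$$\|C_{AA}\|_F^2=\sum_{i,i'\in A}w_iw_{i'}O_{ii'}^2\ge w(A)^2/\nu,\tag{6}$$

where $w(A)=\sum_{i\in A}w_i$. We claim that

$$\frac1{d^2}\sum_{j,k}G_{jk}^{2l}\ge\frac{(2l-1)!!}{\prod_{i=0}^{l-1}\nu(B+2i)}.\tag{7}$$

Discard blocks of weight zero. Let $Q$ be block diagonal with blocks $C_{AA}/\|C_{AA}\|_F$. It is positive semidefinite, with eigenvalues at most one, and

$$\operatorname{tr}Q^2\le B,\qquad\operatorname{tr}(QC)=\sum_A\|C_{AA}\|_F\ge\nu^{-1/2}.$$

Let $\xi,\xi'$ be independent $N(0,Q)$ vectors, and put $\Psi=d^{-1}\sum_ju_j^{\otimes2l}$. The left side of (7) is $\|\Psi\|^2$. By Jensen's inequality,

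$$\langle\Psi,E\xi^{\otimes2l}\rangle=\frac{(2l-1)!!}d\sum_j(u_j^TQu_j)^l\ge(2l-1)!!\,\nu^{-l/2}.$$

On the other hand,

$$\|E\xi^{\otimes2l}\|^2=E\langle\xi,\xi'\rangle^{2l}=(2l-1)!!\,E(\xi^TQ\xi)^l.$$

The $j$th cumulant of $\xi^TQ\xi$ is $2^{j-1}(j-1)!\operatorname{tr}Q^{2j}$. This is nonnegative and at most the $j$th cumulant of $\chi_B^2$. Hence $E(\xi^TQ\xi)^l\le\prod_{i<l}(B+2i)$. The Cauchy–Schwarz inequality gives (7).

*Step 2: few states.* Group equal states together. Then (6) holds with $\nu=1$ and $B\le m$, and (7) implies the theorem.

*Step 3: few flips.* Suppose $3F/d\le m$. If $F=0$, all $|G_{jk}|$ equal one and the result is immediate. Otherwise let $y_i$ be $2/d$ times the number of flips made up to state $i$. Each flip changes an overlap by at most $2/d$, so

$$O_{ii'}^2\ge k(y_i-y_{i'}),\qquad k(y)=(1-|y|)_+^2.$$

The function $k$ is the square of the triangular kernel, so it is positive definite. Its integral is $2/3$.

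Fix $r>0$ and group the $y_i$ into intervals of length $2r$. There are $B\le F/(rd)+1$ groups. For a group $A$, let $\mu=\sum_{i\in A}w_i\delta_{y_i}$. Let $\mu'$ be Lebesgue measure on its interval, extended by one at each end. In the inner product $\langle\mu,\mu'\rangle_k=\iint k(y-y')\,d\mu(y)\,d\mu'(y')$,

$$\langle\mu,\mu'\rangle_k=\tfrac23w(A),\qquad\langle\mu',\mu'\rangle_k\le\tfrac23(2r+2).$$

Cauchy–Schwarz gives $\langle\mu,\mu\rangle_k\ge w(A)^2/(3r+3)$. So (6) holds with $\nu=3(r+1)$.

Take $r=\sqrt{F/(2ld)}$. For $i<l$,

$$\nu(B+2i)\le3(r+1)\Big(\frac F{rd}+2l\Big)=\big(\sqrt{3F/d}+\sqrt{6l}\big)^2.$$

Now apply (7). □

### B.2. Proof of Lemma 4.1.

Under $f_{\theta^*}$, the feature $\varphi_e$ has mean $\tanh\vartheta$ on $S$ and mean zero elsewhere. Hoeffding's inequality gives $\|\bar\varphi\|_\infty\le(2\sqrt2+o_p(1))\lambda$. This holds for the whole sample and for each half.

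By regularity, $\|\nabla\mathcal L(0)\|_\infty<\lambda_1$ with probability tending to one, and then $\hat\theta=0$. Each off-diagonal entry $\hat H_{ee'}$ is a weighted average of a product of two or four distinct spins, minus $G_eG_{e'}$. These entries are uniformly $o_p(\lambda)$, so with probability tending to one every $\hat v_e$ is a coordinate vector.

Thus $T_e=U_e/\sqrt{1-G_e^2}$, and

$$\max_e|T_e-U_e|=O_p(t)\,o_p(\lambda^2)=o_p(1/t).\qquad\square$$

## APPENDIX C: PROOFS FOR SECTION 5

### C.1. Preliminary Bounds.

For $e\notin S$, the variable $\sqrt n\bar\varphi_e$ has the law of $Z$ in Lemma 2.2. Let $E_0$ be the set of edges among the $d_0=d-2s$ spins that $S$ does not touch, and put $p_0=|E_0|\sim p$.

These spins are independent and uniform, so the vectors $(\varphi_e(x_i))_{i\le n}$ for $e\in E_0$ are pairwise independent. Given the scheme, any count of events indexed by $E_0$, each determined by its own vector, therefore has variance at most its mean.

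Restricted to these spins, a sequence of cost at most $m$ has cost at most $m_0=md/d_0\sim m$. Apply Theorem 4.1 and remove the diagonal terms. Since $(2l-1)!!/(2l)!=1/(2^ll!)$,

$$\frac1{p_0}\sum_{e\in E_0}\frac{(tg_e)^{2l}}{(2l)!}\ge\frac1{l!}\Big(\frac{nt^2}{2(\sqrt{m_0}+\sqrt{6l})^2}\Big)^l-\frac{(nt^2)^l}{(2l)!\,d_0}.\tag{8}$$

Put $\psi_z(g)=P(|Z-g|>z)$, where $z\sim t$. We have

$$\bar\Phi(z-g)+\bar\Phi(z+g)=2e^{-g^2/2}\int_z^\infty\cosh(gy)\,d\Phi(y).$$

Lemma 2.2 therefore gives, uniformly in $|g|\le z$ and for large $n$,

$$\psi_z(g)\ge(2-o(1))\,\bar\Phi(z)\,e^{-g^2/2}\cosh(zg)\ge\tfrac12\bar\Phi(z)\,e^{z|g|/2}.\tag{9}$$

For $|g|>z$, symmetry gives $\psi_z(g)\ge1/2$. Note also that $|g_e|\le\sqrt n$ always.

### C.2. Proof of Theorem 5.1(i).

Fix $\epsilon\in(0,\gamma)$. Put $z=t+\gamma-\epsilon$ and $l=\lfloor\gamma t\rfloor$. Since $\log n=o(t)$,

$$(nt^2)^l/(2l)!\le(O(n))^l=p^{o(1)}.\tag{10}$$

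As $d_0\asymp\sqrt p$, the last term of (8) tends to zero. The first term on its right side is $\{(1+o(1))\gamma t\}^l/l!=e^{\gamma t+o(t)}$.

We claim that, for large $n$,

$$\psi_z(g)\ge e^{-\sqrt t}\,\bar\Phi(z)\frac{(tg)^{2l}}{(2l)!}\qquad\text{for all }|g|\le\sqrt n.\tag{11}$$

- For $|g|\le t^{1/4}$, use the first bound in (9) and $\cosh(zg)\ge(tg)^{2l}/(2l)!$.
- For $t^{1/4}<|g|\le z$, put $y=t|g|\ge t^{5/4}$. Then $y^{2l}/(2l)!\le4^{2l}e^{y/4}\le e^{y/2}$, and the second bound in (9) applies.
- For $|g|>z$, the left side of (11) is at least $1/2$. The right side is at most $p^{-1+o(1)}$ by (10).

Let $V=\#\{e\in E_0:|U_e|>z\}$. We have $p_0\bar\Phi(z)=e^{-(\gamma-\epsilon)t+o(t)}$. By (8) and (11), the conditional mean of $V$ is at least $e^{\epsilon t-o(t)}$, uniformly over sequences of cost at most $m$. Chebyshev's inequality shows that $V\to\infty$ in probability.

With probability tending to one, $\max_e|T_e-U_e|\le\epsilon/2$. On this event, a threshold rule that rejects a signal with $|U_e|\le z-\epsilon$ also rejects all $V$ of these nulls. Its loss is therefore at least

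$$\frac1s\#\{e\in S:|U_e|\le z-\epsilon\}-\frac s{V+s}.$$

For $e\in S$, Assumption 4 gives $U_e-t\to N(b,1)$ in law. Hence $\liminf\mathfrak R\ge\Phi(\gamma-2\epsilon-b)$. Let $\epsilon\downarrow0$. □

### C.3. Proof of Theorem 5.1(ii).

Suppose a scheme satisfies Assumption 4 and, uniformly in $e$,

$$\log Ee^{\pm tg_e}\le(1+o(1))\frac{nt^2}{2m}=\gamma t+o(t).\tag{12}$$

For $e\notin S$, Chernoff's bound gives

$$P(|U_e|>t+\gamma+\epsilon)\le2p^{-1}e^{-\epsilon t+o(t)}.$$

The threshold $t+\gamma+2\epsilon$ therefore has risk at most $\Phi(\gamma+2\epsilon-b)+o(1)$. Letting $\epsilon\to0$ slowly attains the bound.

For $m$ independent uniform states, $G_e$ and the four-spin averages are means of $m$ independent signs. This gives (12), regularity and Assumption 4.

For the scan, put $r=\lfloor n^{1/4}\rfloor$ and $B=\lfloor2m/(3r+6)\rfloor$, and make $B$ independent runs. Each run starts from a uniform state and chooses a uniform ordering of the spins. It makes $r$ sweeps in that order, replacing each spin by a fresh uniform sign. Record the state after every update, and give all recorded states equal weight.

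Including the jumps between runs, $F$ is binomial with success probability $1/2$ and at most $B(r+1)d$ trials. Since $B\gg r$, Hoeffding's inequality gives $F\le B(r+2)d/2\le md/3$ with probability tending to one.

A product of distinct spins becomes a fresh uniform sign whenever one of its factors is updated. Given the orderings, its average is thus a convex combination of independent signs, with coefficients at most $1/(Br)=O(1/m)$. This gives regularity and Assumption 4.

Now fix an edge $e$. Suppose its endpoints are $u_id$ positions apart in the ordering of run $i$. In that run the product is constant on $r$ stretches of length $u_id$ and on $r-1$ stretches of length $(1-u_i)d$. There are also two end stretches, of total length $(1-u_i)d$. So the squared coefficients of $G_e$ sum to at most

$$\frac1{B^2r}\sum_{i=1}^BV_i,\qquad V_i=u_i^2+(1-u_i)^2.$$

The $V_i$ are independent, identically distributed and bounded by one. The limit density of $u_i$ is $2(1-u)$, so $EV_i\to2/3$. Since $\alpha=nt^2/(2B^2r)\to0$ and $Br\sim2m/3$,

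$$\log Ee^{\pm tg_e}\le B\log Ee^{\alpha V_1}=(1+o(1))\frac{nt^2}{3Br}=(1+o(1))\frac{nt^2}{2m}.$$

This is (12). □

### C.4. Proof of Proposition 5.1.

The design is a standard small-bias construction; compare [18]. We use the Weil–Carlitz–Uchiyama bound [16, Chapter 9]: a polynomial $P$ of odd degree $k$ over $\mathbb F_m$ satisfies

$$\Big|\sum_{x\in\mathbb F_m}(-1)^{\operatorname{Tr}P(x)}\Big|\le(k-1)\sqrt m.$$

Label the spins by distinct elements $a\in\mathbb F_{m^L}$. No two or four distinct pairs $(a,a^3)$ sum to zero. For four pairs, this follows from

$$a_1^3+a_2^3+a_3^3+(a_1+a_2+a_3)^3=(a_1+a_2)(a_1+a_3)(a_2+a_3).$$

Through an $\mathbb F_2$-linear bijection, identify $(a,a^3)$ with $(c_1,\dots,c_{2L})\in\mathbb F_m^{2L}$. Put $P_a(x)=\sum_ic_ix^{2i-1}$. In state $x\in\mathbb F_m$, give spin $a$ the value $(-1)^{\operatorname{Tr}P_a(x)}$, and weight the states equally.

Every product of two or four distinct spins then has average at most $4L/\sqrt m=o(n^{-1/2})$ in absolute value. So the scheme is regular, and $\max_e|g_e|\to0$.

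Use the threshold $t+\max_e|g_e|+t^{-1/2}$. By Hoeffding's inequality, no null is rejected with probability tending to one. Each signal is missed with probability $\Phi(-b)+o(1)$. □

## APPENDIX D: PROOFS FOR SECTION 6

### D.1. A Technical Lemma.

**Lemma D.1.** *In the setting of Theorem 6.1, fix $x>0$ and put $z=z(x)$. Uniformly over weighted sequences of cost at most $m$,*

$$\sum_{e\in E_0}\psi_z(g_e)\ge\Lambda x-o(1).$$

*Proof.* Let $Q\le\cosh$ be a fixed even polynomial of degree $2L$ whose nonconstant coefficients are nonnegative. Suppose $m^L=o(d)$. We claim that, uniformly in $|g|\le\sqrt n$,

$$\psi_z(g)\ge(2-o(1))\,\bar\Phi(z)\,Q(zg).\tag{13}$$

We may assume $Q(zg)>0$.

- For $|g|\le t^{-1/2}$, use the first bound in (9).
- For $t^{-1/2}<|g|\le z$, use the second bound. Here $z|g|\to\infty$, so the exponential dominates $Q$.
- For $|g|>z$, the left side is at least $1/2$ and the right side is $O(m^L/p)=o(1)$.

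Put $\sigma^2=2/c$. For $l\le L$, inequality (8) shows that the average of $(zg_e)^{2l}$ over $E_0$ is at least $(2l-1)!!\,\sigma^{2l}-o(1)$. Summing (13) gives

$$\sum_{e\in E_0}\psi_z(g_e)\ge x\,EQ(\sigma\xi)-o(1),\qquad\xi\sim N(0,1).$$

In case (a), take

$$Q(y)=\cosh\sigma+\frac{\sinh\sigma}{2\sigma}(y^2-\sigma^2).$$

This lies below $\cosh y$ because $v\mapsto\cosh\sqrt v$ is convex, and $EQ(\sigma\xi)=\cosh\sigma$.

In case (b), every $L$ is allowed. The Taylor polynomial of $\cosh$ gives $EQ(\sigma\xi)=\sum_{l\le L}c^{-l}/l!$, which tends to $e^{1/c}$ as $L\to\infty$. □

### D.2. Proof of Theorem 6.1.

Fix $0<\alpha<\min(1,q\Lambda)$ and $\alpha/\Lambda<q_1<q_2<q_3<q$. Put $r=\lceil s/(1-\alpha)\rceil$ and $z_i=z(q_ir)$. Then $z_1>z_2>z_3>z(qr)$, and consecutive gaps have order $1/t$. The errors in Assumption 5 are smaller than these gaps with probability tending to one. Below, the constants in $O(1/s)$ depend only on $\alpha$, $\Lambda$, $q$ and the $q_i$.

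*BH.* By Lemma D.1, the number of $e\in E_0$ with $|U_e|>z_1$ has conditional mean at least $\Lambda q_1r-o(1)$. Also $r-s=\alpha r+O(1)$. For large $s$, Chebyshev's inequality shows that this number is at least $r-s$ with probability $1-O(1/s)-o(1)$.

The signals have $U_e=2t+O_p(1)$. Hence at least $r$ edges have $|T_e|\ge z(qr)$, and BH rejects all of them. The false discovery proportion is then at least $(r-s)/r\ge\alpha$.

*Mirror statistics.* Put $T_e^\pm=(T_e^{(1)}\pm T_e^{(2)})/\sqrt2$. Then

$$\mathcal M_e=\operatorname{sgn}(|T_e^+|-|T_e^-|)\,\max(|T_e^+|,|T_e^-|).$$

Uniformly in $e$, we have $T_e^+=U_e+o_p(1/t)$ and $T_e^-=D_e+o_p(1/t)$, where

$$D_e=\tfrac{\sqrt n}2(\bar\varphi_e^{(1)}-\bar\varphi_e^{(2)}).$$

The simulation error cancels in $D_e$. For null $e$, the variable $D_e$ has the law of $Z$.

We claim that, given the scheme and uniformly over null edges,

$$P(|U_e|>z_1,\ |D_e|>z_3)=o(\psi_{z_1}(g_e)).\tag{14}$$

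If $|g_e|>t/2$, the left side is $O(1/p)$, while $p\psi_{z_1}(g_e)\to\infty$ by Section C.1.

If $|g_e|\le t/2$, the event forces $|\sqrt n\bar\varphi_e|+|D_e|\ge(3/2-o(1))t$. One of the two standardized half-sample sums then exceeds $(3/2-o(1))t/\sqrt2$ in absolute value. By Hoeffding's inequality this has probability at most $p^{-9/8+o(1)}$, while $\psi_{z_1}\gtrsim1/p$. This proves (14).

By Lemma D.1, (14) and Chebyshev's inequality, the following hold with probability $1-O(1/s)-o(1)$.

- At least $r-s$ nulls have $|U_e|>z_1$ and $|D_e|\le z_3$. They satisfy $\mathcal M_e>z_2$.
- All signals satisfy $\mathcal M_e>z_2$, since they have $D_e=O_p(1)$.
- At most $qr$ nulls have $|D_e|>z_3$. Indeed, the expected count is $q_3r+o(1)$ in $E_0$ and $o(1)$ outside it. Only these edges can have $\mathcal M_e<-z_2$.

On this event $\tau_q\le z_2$, and the false discovery proportion is at least $\alpha$.

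For both procedures, take $\alpha$ close to $\min(1,q\Lambda)$ and then take $s$ large. □

### D.3. Proof of Theorem 6.2.

For the first two schemes, assign to spin $j$ a vector $(Y_{ij})_{i\le m}\in\{\pm1\}^m$, and use equal weights. Distinct columns of a Hadamard matrix give $g_e=0$. When $m$ is a power of four, the Kerdock code [16, Chapter 15] supplies $m^2/2$ such vectors whose normalized inner products lie in $\{0,\pm m^{-1/2}\}$. This gives $|g_e|\le\sqrt{n/m}$. For independent states, $Ee^{\xi g_e}\le e^{\xi^2n/(2m)}$.

In all three cases,

$$E\cosh((t+1)g_e)\le\Lambda+o(1),\qquad P(|g_e|>t)=o(\bar\Phi(t)),$$

and the $U_e$ for $e\in E_0$ are pairwise independent without conditioning.

The function $\log\bar\Phi$ is concave, with derivative in $[-t-1,0]$ on $(-\infty,t]$. Hence

$$\bar\Phi(z+g)+\bar\Phi(z-g)\le2\bar\Phi(z)\cosh((t+1)g),\qquad z\le t.$$

By Lemma 2.2, $P(|U_e|\ge z)\le(2\Lambda+o(1))\bar\Phi(z)$ for null $e$, uniformly in $z\le t$.

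Choose $\epsilon_n=o(1/t)$ such that $\max_e|T_e-U_e|\le\epsilon_n$ with probability tending to one. Let $V(x)$ be the number of nulls with $|U_e|\ge z(x)-\epsilon_n$. Each null is counted with probability at most $(\Lambda+o(1))x/p$, uniformly in $qs\le x\le p$.

Fix $\eta>0$ with $(1+\eta)q\le1$, and consider the grid points $x_j=qs(1+\eta)^j\le p$. We bound the probability that $V(x_j)>(1+\eta)\Lambda x_j$ for some $j$. For the edges in $E_0$, Chebyshev's inequality contributes $\sum_jO(1/x_j)=O(1/s)$. The other nulls form a fraction $O(s/d)$ of all edges, so Markov's inequality contributes $O(s\log p/d)=o(1)$.

With probability tending to one, BH rejects all the signals, so $|R|\ge s$. Choose $j$ with $q|R|\le x_j\le(1+\eta)q|R|$. With probability $1-O(1/s)-o(1)$, the number of false discoveries is at most

$$V(x_j)\le(1+\eta)^2q\Lambda|R|.$$

Take $\eta$ small and then $s$ large. □
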